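# Differentially Private Real-Time Release over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

A count that is published at every time step must protect the entire history of each individual. Temporal structure is widely used to slow the resulting accumulation of privacy loss. We determine when it can stop the accumulation altogether. Suppose that individual trajectories belong to a known class. We show that a finite population and a finite privacy budget support accurate real-time release forever if and only if the class has finite Littlestone dimension. If $\ell$ and $\ell^*$ are the two Littlestone dimensions associated with the class, then $\tilde O(\ell\sqrt{\ell^*}/(\alpha^2\epsilon))$ individuals suffice to keep the error below an $\alpha$ fraction of the population at all times. This is worst-case optimal up to logarithmic factors, even among mechanisms that see the whole sequence in advance. We also prove that stationarity cannot replace such structure: every real-time mechanism with a finite budget tracks only a countable set of frequencies, fixed before the data is seen.

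CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, sequential data, Littlestone dimension

## 1 INTRODUCTION

Traffic volumes, patient counts and usage statistics are published as they are generated, often with no end date. The same individuals contribute throughout, so the appropriate guarantee is *user-level* differential privacy, which covers everything that one individual ever contributes. For unrestricted data, accurate release over $T$ steps requires roughly $\sqrt T$ individuals [Bun et al. 2014].

Many methods use temporal structure to reduce this cost. [Rastogi and Nath 2010] perturbs a few Fourier coefficients, which requires the complete sequence. [Fan and Xiong 2014] filters noisy samples under a known model. [Zhang et al. 2021] learns the correlation from past releases and publishes a noisy combination of a forecast and the true value. That work observes that the total privacy loss stays bounded over an *infinite* horizon if the weight on the true value decays fast enough. The release then gradually stops responding to the data. This raises the question of which sequences can be released forever, on a finite budget, without losing accuracy.

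In this paper we answer the question for count queries, under two descriptions of temporal structure.

- **A known class of trajectories.** Release that is accurate at all times is possible exactly when the class has finite Littlestone dimension (Theorem 6.2). This is also the condition for offline release. Our mechanism needs $\tilde O(\ell\sqrt{\ell^*}/(\alpha^2\epsilon))$ individuals (Theorem 6.1). The bound does not involve the horizon or the size of the class, and it matches the worst-case offline lower bound up to logarithmic factors.
- **A weakly stationary process.** Each real-time $(\epsilon,\delta)$-private mechanism for $N$ individuals has a countable set of frequencies. On every weakly stationary input, its long-run mean squared error is at least $1-N\delta$ times the spectral mass outside that set (Theorem A.2). For AR(1) counts, it is essentially no better than publishing the mean.

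The main difficulty in the first result is that the *time* at which a mechanism corrects its forecast reveals information. We construct a monitor that chooses this time privately among infinitely many possibilities.

**Other related works:** Offline, finite Littlestone dimension characterizes private learning [Alon et al. 2019; Bun et al. 2020] and private query release [Bousquet et al. 2020; Ghazi et al. 2021]. The release bound of [Ghazi et al. 2021] rests on a learner that uses $\tilde O(\ell^6)$ examples. The cost of learning was reduced to $\tilde O(\ell^5)$ in [Lyu 2025] and to $\tilde O(\ell)$ in [Moran and Yan 2026]. These algorithms read complete records before producing any output.

Offline bounds do not generally carry over to real time. For trajectories that switch once from 0 to 1, about $\log^*T$ individuals suffice offline, whereas $\Omega(\log T)$ are needed in real time [Cohen et al. 2024]. [Sanyal 2026] obtains horizon-independent mistake bounds for private online prediction of Littlestone classes. There the protected unit is the example of a single round, while here an individual contributes at every step.

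Section 2 sets up the model, and Section 3 explains where standard methods fail. Sections 4, 5 and 6 give the mechanism and its guarantees. Sections 7 and 8 contain a discussion and conclusions. Appendix A treats stationary processes, and Appendix B proves the results of the main text.

## 2 PRELIMINARIES

Individual $i\in\{1,\dots,N\}$ has a *trajectory* $d^i=(d^i_t)_{t\ge1}\in\{0,1\}^{\mathbb N}$. The dataset is $D=(d^1,\dots,d^N)$, the count at time $t$ is $z_t=\sum_i d^i_t$, and the released value is $x_t$. Two datasets are *neighbors* if they differ in at most one trajectory.

### 2.1 Differential privacy

Let $P_D$ be the law of the whole released sequence on input $D$.

**Definition 2.1.** A mechanism is *$(\epsilon,\delta)$-differentially private* if $P_D(E)\le e^\epsilon P_{D'}(E)+\delta$ for all neighbors $D,D'$ and all events $E$. It is *real-time* if, for every $t$, the law of $x_{1:t}$ depends only on the first $t$ bits of the trajectories.

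### 2.2 Trajectory classes

A *trajectory class* is a public, nonempty set $\mathcal C\subseteq\{0,1\}^{\mathbb N}$.

**Definition 2.2.** A mechanism is *$(\alpha,\beta)$-accurate* for $\mathcal C$ if, for every $D\in\mathcal C^N$,
$$\Pr\big(|x_t-z_t|\le\alpha N\text{ for all }t\ge1\big)\ge1-\beta .$$

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ of a family of binary functions is the largest depth of a complete binary tree, with internal nodes labelled by points, in which every root-to-leaf path is realized by a member of $\mathcal H$. We set $\mathrm{Ldim}(\emptyset)=-1$. The Littlestone dimension is at least the VC dimension, and it has the following property.

> **(L)** If $\mathrm{Ldim}(\mathcal H)\le r$ with $r\ge0$, then for every point $c$ there is a bit $b$ such that $\mathrm{Ldim}\{h\in\mathcal H:h(c)=b\}\le r-1$.

Define $q_t:\mathcal C\to\{0,1\}$ by $q_t(c)=c_t$, and put
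$$\ell=\max\{1,\mathrm{Ldim}\{q_t:t\ge1\}\},\qquad \ell^*=\max\{1,\mathrm{Ldim}(\mathcal C)\}.$$
Each is finite if and only if the other is [Bhaskar 2021].

For example, suppose that an individual starts at a private time $a$ and is active at the times $a+2^j$, $j\ge0$. This class is infinite, and everyone is active infinitely often. Two distinct trajectories share at most one active time, so $\ell,\ell^*\le2$.

We may assume that $\mathcal C$ is closed in the product topology, and hence compact. Taking the closure changes neither dimension, because a finite tree involves finitely many times.

It also suffices to prove privacy on $\mathcal C^N$. An arbitrary trajectory can be mapped into $\mathcal C$ in real time, by flipping each bit that would make its prefix inconsistent with $\mathcal C$. This map fixes the members of $\mathcal C$ and preserves the neighbor relation.

### 2.3 Online estimate

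We use the following form of the online learner of [Ben-David et al. 2009].

**Proposition 2.3.** *Let $\ell^*<\infty$ and $m\ge1$. There is a deterministic rule that maps any pairs $(\tau_i,\sigma_i)\in\mathbb N\times\{\pm1\}$, $i<j$, to a function $h_j:\mathbb N\to[0,1]$, such that for every sequence of $m$ pairs and every $c\in\mathcal C$,*
$$\sum_{j=1}^m\sigma_j\big(c_{\tau_j}-h_j(\tau_j)\big)\le\sqrt{m\ell^*\ln(m+1)} .$$

## 3 BASELINE APPROACH

Private multiplicative weights [Hardt and Rothblum 2010] publishes a forecast and corrects it whenever a noisy comparison finds a large error. For a finite class and a horizon $T$, it needs $\tilde O(\log T\sqrt{\log|\mathcal C|}/(\alpha^2\epsilon))$ individuals. As in [Bousquet et al. 2020], an online learner can replace $\log|\mathcal C|$ by $\ell^*$.

The factor $\log T$ is harder to remove. Every comparison may raise a false alarm, and there are infinitely many comparisons. Truncating the noise prevents false alarms, but then one individual can decide whether infinitely many alarms are possible or impossible. Rerunning an offline algorithm does not help either, since the time of each rerun must itself be chosen privately.

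## 4 THE PROPOSED APPROACH

The mechanism works in at most $m$ rounds. In each round it publishes a fixed forecast $\hat z:\mathbb N\to\{0,\dots,N\}$, while a monitor looks for evidence that the forecast is wrong. Each possible piece of evidence may be reported only at one *public* time. The data determines which pieces are eligible, and we show that this choice is stable simultaneously at all times.

Assume $\ell,\ell^*<\infty$ and fix $\alpha,\beta,\epsilon,\delta\in(0,1)$. Let $m$ be the least positive integer with $m\ge16\ell^*\alpha^{-2}\ln(m+1)$, and set
$$\epsilon_0=\frac{\epsilon}{3\sqrt{8m\ln(2/\delta)}},\qquad\theta=\frac{\delta}{72m},\qquad\eta=\frac{\alpha\beta}{16m},$$
$$k=\Big\lceil\frac8\eta\log_2\frac{8\ell}\eta\Big\rceil,\qquad s=k(\ell+1)+1,\qquad R=\frac{3s}{\theta}.$$
Note that $e^{2\epsilon_0}\le2$ and $\theta\le1/20$.

### 4.1 Public candidates

Nothing in this subsection uses the data. A *group* is a pair $(y,\sigma)\in\{0,\dots,N\}\times\{\pm1\}$, consisting of a forecast value and a direction of error. Fix a group and let
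$$Q_t=\{q_\tau:\tau\le t,\ \hat z(\tau)=y\}.$$
A *test* is any function $p:\mathcal C\to\{0,1\}$, and $p(D)=\sum_ip(d^i)$. A test *satisfies* a list of pairs $(c,b)$ if $p(c)=b$ for each pair.

**Definition 4.1. (Rank)** For $r\in\{-1,\dots,\ell\}$, an *$r$-certificate at time $t$* is a list $u$ of at most $k(\ell-r)$ pairs such that
$$\mathrm{Ldim}\{q\in Q_t:q\text{ satisfies }u\}\le r.$$
The *rank* $r_t(p)$ is the least $r$ for which $p$ satisfies an $r$-certificate at time $t$. The test $p$ is *live* at time $t$ if $r_t(p)\ge0$.

This notion is related to irreducibility [Ghazi et al. 2021; Lyu 2025]. The empty list is always an $\ell$-certificate, so the rank is well defined. It is nondecreasing in $t$, because $Q_t$ grows.

A test is live exactly when, on any $k(\ell+1)$ trajectories, it agrees with some member of $Q_t$. In particular, the members of $Q_t$ are live. Applying the condition to pairs of trajectories shows that a live test depends only on the first $t$ bits. Hence finitely many tests are live at each time.

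A *candidate* is a pair $a=(p,r)$ with $r\ge0$ such that $r_t(p)=r$ for some $t$. It is *current* at those times. They form an interval, whose first element is the *birth time* of $a$. The *weight* of $a$ is $w(a)=R^r$. Candidates from different groups are regarded as distinct.

For each candidate we fix one list $u(a)$ that is satisfied by $p$ and is an $r$-certificate whenever $a$ is current. To see that such a list exists, take a time $t$ at which $a$ is current. Consider the tuples in $\mathcal C^{k(\ell-r)}$ that give an $r$-certificate at time $t$ when labelled by $p$. This set is nonempty, since a shorter certificate can be padded. It is closed, since membership depends only on the first $t$ bits. These sets decrease with $t$, so by compactness they have a common element.

We say that $a$ *covers* every test that satisfies $u(a)$.

### 4.2 Active and admitted candidates

Within a group, two tests lie in the same *cell* of $D$ if they agree on $d^1,\dots,d^N$. At time $t$, scan the current candidates of each cell in order of decreasing rank. Keep a candidate unless its test is covered by one already kept in that cell. The kept candidates, over all cells and groups, form the *active set* $A_t(D)$.

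A candidate is *admitted* if it is active at its birth time. Let $B_t(D)$ be the set of admitted candidates born by time $t$. We put $A_0=B_0=\emptyset$.

A candidate $a=(p,r)$ of group $(y,\sigma)$ has *mass*
$$\lambda_D(a)=R^r\exp\Big(\epsilon_0\big[\sigma(p(D)-y)-\tfrac34\alpha N\big]\Big).\tag{1}$$
Weights and masses of sets are defined by summation. The sets $A_t(D)$ and $B_t(D)$, and their masses, depend only on the data up to time $t$.

**Lemma 4.2.** *For all neighbors $D,D'\in\mathcal C^N$ and all $t$, the following hold.*

*(i) $w(A_t(D))\le4(N+1)^{\ell+1}R^\ell$.*

*(ii) $\lambda_D\big(A_t(D')\setminus A_t(D)\big)\le2\theta\,\lambda_D(A_t(D))$.*

*(iii) $\lambda_D\big(A_t(D)\,\triangle\,B_t(D)\big)\le2\theta\,\lambda_D(A_t(D))$, and the same holds with $w$ in place of $\lambda_D$.*

Parts (i) and (ii) concern a single time. They amount to offline selection at a cost nearly linear in $\ell$, a rate already attained for learning in [Moran and Yan 2026]. Part (iii) is what permits real-time operation. Candidates may enter and leave the active set at data-dependent times, but deciding on each one once, at its public birth time, changes almost none of the mass.

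### 4.3 Privacy mechanism

The monitor is a sequential form of the exponential mechanism [McSherry and Talwar 2007].

> **Algorithm 1: Function `Monitor`**
>
> **Input:** forecast $\hat z$, data stream $D$
>
> For $t=1,2,\dots$:
> 1. Compute $S_t=\lambda_D(B_t(D))$.
> 2. Select each $a\in B_t(D)\setminus B_{t-1}(D)$ with probability $\lambda_D(a)/(1+S_t)$, and select nothing with the remaining probability.
> 3. If a candidate was selected, stop and return it.

If the monitor never stops, its output is $\bot$. A returned candidate determines the stopping time, which is its birth time.

### 4.4 Release of $x_t$

A returned test need not be one of the $q_\tau$. We convert it to one by a minimax argument, in the spirit of the proper learner of [Ghazi et al. 2021].

**Lemma 4.3.** *Let $a=(p,r)$ be a candidate of group $(y,\sigma)$ born at time $t$. There is a data-independent distribution $\pi_a$ on $\{\tau\le t:\hat z(\tau)=y\}$ such that $\Pr_{\tau\sim\pi_a}(c_\tau\ne p(c))\le\eta$ for every $c\in\mathcal C$.*

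Let $\hat z_j(t)$ be $Nh_j(t)$ rounded to a nearest integer, where $h_j$ is given by Proposition 2.3.

> **Algorithm 2: Sequential release over an infinite horizon**
>
> Set $j=1$. For $t=1,2,\dots$:
> 1. Receive $d^1_t,\dots,d^N_t$.
> 2. If $j\le m$, advance `Monitor`$(\hat z_j,D)$ through step $t$. A new monitor starts from step 1 on the stored data.
> 3. If it returns a candidate $a$ of group $(y,\sigma)$, draw $\tau_j\sim\pi_a$, set $\sigma_j=\sigma$, increase $j$ by one, and go back to step 2.
> 4. **Release** $x_t=\hat z_j(t)$ if $j\le m$, and $x_t=0$ otherwise.

## 5 PRIVACY ANALYSIS

We first bound the privacy loss of one round, however long it lasts.

**Theorem 5.1.** *For every forecast $\hat z$, the output of Algorithm 1 is $(3\epsilon_0,36\theta)$-differentially private.*

The released sequence is determined by the results of at most $m$ rounds, so composition gives the following.

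**Corollary 5.2.** *Algorithm 2 is real-time, and its entire infinite output is $(\epsilon,\delta)$-differentially private.*

With the preprocessing of Section 2.2, this guarantee also holds for individuals whose trajectories lie outside $\mathcal C$.

## 6 ACCURACY ANALYSIS

**Theorem 6.1.** *Algorithm 2 is $(\alpha,\beta)$-accurate for $\mathcal C$ whenever*
$$N\ge\frac4{\alpha\epsilon_0}\ln\frac{12m(N+1)^{\ell+1}R^\ell}{\beta}.\tag{2}$$
*In particular, for an absolute constant $C$, it suffices that*
$$N\ge C\,\frac{\ell\sqrt{\ell^*}}{\alpha^2\epsilon}\,\log^2\frac{2\ell\ell^*}{\alpha\beta\epsilon\delta}.\tag{3}$$

In terms of counts, the error is $\tilde O\big((\ell\sqrt{\ell^*}N/\epsilon)^{1/2}\big)$ simultaneously at all times. For a finite class and $T$ distinct queries, the two Littlestone dimensions are at most $\log_2T$ and $\log_2|\mathcal C|$. Thus (3) recovers the bound of Section 3 up to logarithmic factors, and it can remain finite when both $T$ and $\mathcal C$ are infinite.

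The bound is also worst-case optimal. [Bun et al. 2014, Theorem 1.2] constructs $T$ counting queries on a universe of size $2^n$ that require $\tilde\Omega(\sqrt n\log T/(\alpha^2\epsilon))$ individuals when $\delta=o(1/N)$, even offline. Assign to each universe element the trajectory that lists its $T$ answers and then repeats the last one. This class has $\ell\le\log_2T$ and $\ell^*\le n$. Throughout the parameter range of that theorem, (3) can therefore be improved only by logarithmic factors.

Next we characterize the classes that can be released forever.

**Theorem 6.2.** *For every trajectory class $\mathcal C$, the following are equivalent.*

*(i) $\mathrm{Ldim}(\mathcal C)<\infty$.*

*(ii) For all $\alpha,\beta,\epsilon\in(0,1)$ and all sufficiently large $N$, some real-time $(\epsilon,\frac1{50N^2})$-differentially private mechanism is $(\alpha,\beta)$-accurate for $\mathcal C$.*

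*(iii) For some $N$, some $(\frac15,\frac1{50N^2})$-differentially private mechanism, not necessarily real-time, is $(\frac13,\frac14)$-accurate for $\mathcal C$.*

The equivalence of finite dimension with offline release is known [Ghazi et al. 2021]. The new assertion is (ii): any class that can be released with the whole infinite future in hand can also be released with no delay.

## 7 DISCUSSION

**Stationary processes:** Trajectory classes restrict what an individual can do, whereas the model of [Zhang et al. 2021] restricts the correlation of the counts. Appendix A shows that, when $N\delta$ is small, only the almost periodic part of a weakly stationary count sequence can be tracked forever. This holds for every finite $\epsilon$.

**Learning the structure from the data:** The class in Theorem 6.1 must be known. Suppose that all individuals share one trajectory of independent fair bits. Each realization lies in a class with a single member, yet Theorem A.2 forces a long-run mean squared error of at least $(1-N\delta)N^2/4$. Even one unknown frequency cannot be learned and then tracked forever (Appendix A.1).

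**Limitations:** Our results concern binary trajectories that do not react to the released values. The mechanism is information-theoretic. Its public certificates are obtained by compactness, and we make no claim about computational cost. The optimality of (3) is over classes with given dimensions, and particular classes may need fewer individuals.

## 8 CONCLUSION

A finite privacy budget supports accurate real-time counting forever exactly when the class of trajectories has finite Littlestone dimension. In the worst case over classes of given dimensions, real-time operation and an infinite horizon together cost only logarithmic factors, none of which involves the horizon. For stationary counts, a mechanism can track only countably many frequencies, and these must be fixed in advance.

## APPENDIX

## A RESULTS FOR STATIONARY PROCESSES

### A.1 Statements

Fix a real-time mechanism that is $(\epsilon,\delta)$-differentially private on all datasets, with $\epsilon<\infty$ and $N\delta<1$.

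**Lemma A.1.** *There is a probability measure $\nu$ on output sequences such that $\nu(E)=0$ implies $P_D(E)\le N\delta$ for every $D$.*

Group privacy would give only $\delta\sum_{i<N}e^{i\epsilon}$. The real-time constraint removes the exponential factor.

Now let $D$ be random, with weakly stationary counts $Z_t$ of mean $\mu$. Their *spectral measure* $F$ on $\mathbb R/2\pi\mathbb Z$ is defined by $\mathrm{Cov}(Z_{t+n},Z_t)=\int e^{in\omega}\,dF(\omega)$. The *long-run error* of the released sequence $X$ is
$$\mathrm{MSE}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(X_t-Z_t)^2 .$$

**Theorem A.2.** *There is a countable set $\Lambda$, depending only on the mechanism, such that every random dataset with weakly stationary counts satisfies*
$$\mathrm{MSE}\ge(1-N\delta)\,F(\Lambda^c).$$

Conversely, frequencies fixed in advance can be tracked by applying Fourier perturbation [Rastogi and Nath 2010] once.

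**Proposition A.3.** *Let $\Lambda$ be finite and symmetric, with $0\in\Lambda$. There is a sequence of real-time $(\epsilon,0)$-differentially private mechanisms whose long-run errors converge to $F(\Lambda^c)+8|\Lambda|^3/\epsilon^2$ on every input with weakly stationary counts.*

Two consequences follow.

First, AR(1) counts with $|\rho|<1$, including the Binomial AR(1) model of [Zhang et al. 2021], have a spectral density. Hence $\mathrm{MSE}\ge(1-N\delta)\mathrm{Var}(Z_t)$ for every mechanism, while publishing the constant $\mu$ attains $\mathrm{Var}(Z_t)$.

Second, let all individuals follow $\mathbf 1\{\cos(\omega t+\phi)>0\}$, with $\phi$ uniform. Then $F$ is carried by the odd multiples of $\omega$. If $\omega$ is known, Proposition A.3 gives $\mathrm{MSE}=o(N^2)$ as $N\to\infty$. For any single mechanism, however, these multiples avoid $\Lambda$ for all but countably many $\omega$, and then $\mathrm{MSE}\ge(1-N\delta)N^2/4$.

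### A.2 Proof of Lemma A.1

We change one individual at a time, as in the finite-horizon lower bound of [Cohen et al. 2024].

Fix $D$, an individual $i$, an event $E$ and $\zeta>0$. Choose $t$ and an event $E_0$ determined by $x_{1:t}$ such that $P_D(E\triangle E_0)\le\zeta$. Let $D'$ be obtained by setting the bits of individual $i$ after time $t$ to zero.

The mechanism is real-time, so $P_{D'}(E_0)=P_D(E_0)$. Privacy gives $P_{D'}(E_0\setminus E)\le e^\epsilon\zeta+\delta$. Therefore
$$P_{D'}(E)\ge P_D(E)-\delta-(1+e^\epsilon)\zeta .$$
Repeating this for all $N$ individuals yields a dataset $D^\circ$ with finitely many ones such that
$$P_{D^\circ}(E)\ge P_D(E)-N\delta-N(1+e^\epsilon)\zeta .$$

There are countably many datasets with finitely many ones. Let $\nu$ be a mixture of their output laws with positive coefficients. If $\nu(E)=0$, then $P_{D^\circ}(E)=0$, and letting $\zeta\to0$ proves the lemma. ∎

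### A.3 Proof of Theorem A.2

Clipping the outputs to $[0,N]$ preserves the hypotheses and does not increase the error, so we assume they are clipped. Write $\langle x,x'\rangle_T=\frac1T\sum_{t\le T}x_tx'_t$ and $\hat x_T(\omega)=\frac1T\sum_{t\le T}x_te^{-i\omega t}$.

*The set $\Lambda$.* We use a classical correlation argument (see [Coquet et al. 1977]). By diagonalization, choose $T_j\to\infty$ such that
$$g(n)=\lim_j\int\frac1{T_j}\sum_{t\le T_j}x_tx_{t+n}\,d\nu(x)$$
exists for all $n\ge0$. The even extension of $g$ is positive semidefinite. By Herglotz's theorem, it is the Fourier transform of a finite symmetric measure $G$. Let $\Lambda$ be the set of atoms of $G$.

For fixed $H$,
$$\hat x_T(\omega)=\frac1T\sum_{t\le T}e^{-i\omega t}\,\frac1H\sum_{n<H}x_{t+n}e^{-i\omega n}+O(NH/T).$$
The Cauchy–Schwarz inequality then gives
$$\limsup_j\int|\hat x_{T_j}(\omega)|^2\,d\nu\le\int\Big|\frac1H\sum_{n<H}e^{in(\omega'-\omega)}\Big|^2dG(\omega').$$
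As $H\to\infty$, the right side tends to $G(\{\omega\})$. The left side is therefore zero for every $\omega\notin\Lambda$.

*The part of $Z$ outside $\Lambda$.* Consider the isometry $Z_t-\mu\mapsto e^{it\,\cdot}$ into $L^2(F)$. The $L^2$ limit
$$\xi_\omega=\lim_{H\to\infty}\frac1H\sum_{t\le H}(Z_t-\mu)e^{-i\omega t}$$
corresponds to $\mathbf 1_{\{\omega\}}$. Hence $W_t=Z_t-\mu-\sum_{\omega\in\Lambda}\xi_\omega e^{i\omega t}$ corresponds to $e^{it\,\cdot}\mathbf 1_{\Lambda^c}$. It is a real-valued function of $D$, and
$$\mathbb EW_t^2=\mathbb EZ_tW_t=F(\Lambda^c).\tag{4}$$
By dominated convergence,
$$\int\mathbb E\langle x,W\rangle_{T_j}^2\,d\nu(x)=\int_{\Lambda^c}\int|\hat x_{T_j}(\omega)|^2\,d\nu\,dF(\omega)\to0 .$$
Pass to a subsequence along which $\langle x,W\rangle_{T_j}\to0$ almost surely, for $x\sim\nu$ independent of $D$. By Fubini's theorem and Lemma A.1, the actual output $X$ satisfies, for almost every $D$,
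$$\kappa(D):=\Pr\big(\langle X,W\rangle_{T_j}\to0\mid D\big)\ge1-N\delta .$$

*The error.* Define
$$V=\frac{1-N\delta}{\kappa(D)}\,\mathbf 1\{\langle X,W\rangle_{T_j}\to0\}.$$
Then $0\le V\le1$ and $\mathbb E(V\mid D)=1-N\delta$. Since $(X_t-Z_t)^2\ge V\big(2(Z_t-X_t)W_t-W_t^2\big)$, equation (4) gives
$$\frac1{T_j}\sum_{t\le T_j}\mathbb E(X_t-Z_t)^2\ge(1-N\delta)F(\Lambda^c)-2\,\mathbb E\big(V\langle X,W\rangle_{T_j}\big).$$
The variables $V\langle X,W\rangle_{T_j}$ tend to zero almost surely and are bounded in $L^2$. Their expectations therefore tend to zero. ∎

### A.4 Proof of Proposition A.3

Release zero up to time $H$. Then compute $\frac1H\sum_{t\le H}z_te^{-i\omega t}$ for each $\omega\in\Lambda$. Add independent Laplace noise of scale $2|\Lambda|/\epsilon$ to the real and imaginary parts, obtaining $\tilde a_\omega$. Each of these $2|\Lambda|$ numbers has sensitivity at most 1, so this step is $(\epsilon,0)$-differentially private. For $t>H$, release $\mathrm{Re}\sum_{\omega\in\Lambda}\tilde a_\omega e^{i\omega t}$.

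The noise contributes variance $8|\Lambda|^3/\epsilon^2$ at each step. As $H\to\infty$, the noiseless release converges in $L^2$ to $Z_t-W_t$, uniformly in $t$, where $W_t$ is defined from $\Lambda$ as above. The claim follows from (4). ∎

## B PROOFS

### B.1 Proof of Proposition 2.3

Create one expert for each $J\subseteq\{1,\dots,m\}$ with $|J|\le\ell^*$. There are at most $(m+1)^{\ell^*}$ experts. Each keeps a class $\mathcal V$, initially $\mathcal C$.

In step $j$, its default answer at $\tau$ is the bit $b$ that maximizes $\mathrm{Ldim}\{c\in\mathcal V:c_\tau=b\}$, with ties resolved to 0. It flips this answer if $j\in J$. Once $\tau_j$ is given, it restricts $\mathcal V$ to agree with its own answer there.

Fix $c\in\mathcal C$, and flip exactly when the default answer differs from $c_{\tau_j}$. Then $c$ stays in $\mathcal V$, and by (L) every flip lowers $\mathrm{Ldim}(\mathcal V)$. So there are at most $\ell^*$ flips, and some expert answers $c_{\tau_j}$ in every step.

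Let $h_j$ be the exponentially weighted average of the experts' answers, under the linear loss $v\mapsto(1+\sigma_j)/2-\sigma_jv\in[0,1]$. With $n$ experts, its regret is at most $\sqrt{(m/2)\ln n}$ [Cesa-Bianchi and Lugosi 2006, Theorem 2.2]. This implies the stated bound. ∎

### B.2 Proof of Lemma 4.2

We work within one group and then sum over groups. Put $w_t(p)=R^{r_t(p)}$ if $p$ is live at time $t$, and $w_t(p)=0$ otherwise.

**Step 1: covering lowers the rank.** Let $u$ be an $r$-certificate at time $t$, with $r\ge0$. By (L), there is a test $f_u$ such that, for every $c$, appending $(c,1-f_u(c))$ to $u$ gives an $(r-1)$-certificate. So every test other than $f_u$ that satisfies $u$ has rank less than $r$.

If $a=(f,r)$ is current and $u=u(a)$, this forces $f_u=f$. Thus every other test covered by $a$ has rank less than $r$. The scan of Section 4.2 therefore has two properties.

- **(P1)** Every live test is covered by an active candidate of its cell, possibly its own.
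- **(P2)** No active candidate covers the test of another active candidate of its cell.

**Step 2: active sets are scattered.** Call a set $\mathcal P$ of tests *scattered* if, for every test $f$, there are at most $s$ trajectories such that each member of $\mathcal P\setminus\{f\}$ differs from $f$ on one of them. This property does not refer to a time or a dataset, and it passes to subsets.

We claim that the active tests of any one cell, at any time, form a scattered set. Given $f$, there are three cases.

- If $f$ is outside the cell, use one trajectory of the dataset on which $f$ differs from the cell.
- If $f$ is not live, use the at most $k(\ell+1)$ trajectories of a $(-1)$-certificate that $f$ satisfies. No live test satisfies it.
- Otherwise, by (P1), an active candidate $a'=(f',r')$ of the cell covers $f$. By (P2), every other active test of the cell violates $u(a')$, and so differs from $f$ on one of its at most $k\ell$ trajectories. If $f'\ne f$, add one trajectory on which they differ.

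**Step 3: the weight of a scattered set.** Let $\mathcal P$ be scattered, and let $u$ be an $r$-certificate at time $t$. We show by induction on $r$ that
$$w_t\{p\in\mathcal P:p\text{ satisfies }u\}\le2R^r.\tag{5}$$
For $r=-1$ the left side is zero. For $r\ge0$, apply the scattering property to $f_u$. Every $p\in\mathcal P\setminus\{f_u\}$ that satisfies $u$ then satisfies one of at most $s$ fixed $(r-1)$-certificates. These tests have total weight at most $2sR^{r-1}\le R^r$. If $f_u$ satisfies $u$, it adds at most $R^r$. This proves (5).

By Step 1, the same argument shows that every candidate $a=(f,r)$ current at time $t$ satisfies
$$w_t\{p\in\mathcal P\setminus\{f\}:a\text{ covers }p\}\le2sR^{r-1}=\tfrac23\theta\,w(a).\tag{6}$$

**Step 4: proof of (i).** If the live tests shattered $\ell+1$ trajectories, so would $Q_t$. By Sauer's lemma, they therefore occupy at most $(N+1)^\ell$ cells. By (5) with the empty certificate, each cell has active weight at most $2R^\ell$. Summing over the $2(N+1)$ groups gives (i).

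**Step 5: proof of (ii).** Using (P1) for $D$, assign each member of $A_t(D')\setminus A_t(D)$ to a candidate $a\in A_t(D)$ that covers it and lies in its cell of $D$. The two candidates are distinct and both current, so their tests differ.

The tests assigned to $a$ agree on $D$, so they lie in at most two cells of $D'$. By Step 2 for $D'$ and (6), their total weight is at most $2\theta w(a)$. The exponential factor in (1) is constant on a cell of $D$. Their total $\lambda_D$-mass is therefore at most $2\theta\lambda_D(a)$. Summing over $a$ gives (ii).

**Step 6: proof of (iii).** Fix $D$ and restrict all sets to one cell. Let
$$I_t=A_t\setminus A_{t-1},\qquad O_t=A_{t-1}\setminus A_t$$
be the candidates that enter and leave at time $t$. Let $J_t\subseteq I_t$ consist of those born before $t$. We claim that
$$w(O_t)\le\theta\,w(I_t),\qquad w(J_t)\le\theta\,w(O_t).\tag{7}$$

For the first inequality, take $(p,r)\in O_t$. Ranks do not decrease, so $p$ is live at time $t$. By (P1), we can assign it to some $a=(f,r')\in A_t$ that covers $p$. The list $u(a)$ does not depend on time. If $a$ belonged to $A_{t-1}$, then (P2) at time $t-1$ would force $a=(p,r)$, which is impossible because $(p,r)\notin A_t$. Hence $a\in I_t$.

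The tests assigned to $a$ were all active at time $t-1$, so they form a scattered set. Their weights at time $t-1$ are at most their weights at time $t$. By (6), those different from $f$ contribute at most $2sR^{r'-1}$. If $f$ itself is assigned to $a$, its rank has increased, and it contributes at most $R^{r'-1}$. The total is at most $3sR^{r'-1}=\theta w(a)$. Summing over $a\in I_t$ proves the first inequality.

For the second, take $(p,r)\in J_t$. It was current but not active at time $t-1$. By (P1), we can assign it to some $a=(f,r')\in A_{t-1}$ that covers $p$, with $f\ne p$. Since $(p,r)\in A_t$, property (P2) at time $t$ shows that $a\in O_t$. The tests assigned to $a$ are active at time $t$, so they form a scattered set. By (6) at time $t-1$, their weight is at most $\theta w(a)$. This proves (7).

Now let $U=\sum_{j\le t}w(I_j)$. Telescoping gives
$$w(A_t)=\sum_{j\le t}\big(w(I_j)-w(O_j)\big)\ge(1-\theta)U .$$
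A member of $B_t\setminus A_t$ was active at birth and later left, so it lies in some $O_j$ with $j\le t$. A member of $A_t\setminus B_t$ entered after its birth, so it lies in some $J_j$ with $j\le t$. Hence
$$w(A_t\triangle B_t)\le(\theta+\theta^2)U\le2\theta\,w(A_t).$$
On a cell, $\lambda_D$ is a constant multiple of $w$. Summing over cells and groups gives both forms of (iii). ∎

### B.3 Proof of Lemma 4.3

The test $p$ and the members of $Q_t$ depend only on the first $t$ bits, so we may treat $\mathcal C$ as a finite set of prefixes. By the minimax theorem, it suffices to show that, for every distribution on this set, some $q\in Q_t$ disagrees with $p$ with probability at most $\eta$.

Suppose that all the sets $\{c:q(c)\ne p(c)\}$, $q\in Q_t$, have probability greater than $\eta$. They form a family of VC dimension at most $\ell$. By the ε-net theorem [Haussler and Welzl 1987], such a family has a hitting set of size at most
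$$\Big\lceil\frac{8\ell}{\eta}\log_2\frac{8\ell}{\eta}\Big\rceil\le k\ell.$$
No member of $Q_t$ agrees with $p$ on this set. This contradicts the fact that $p$ is live. ∎

### B.4 Proof of Theorem 5.1

Fix neighbors $D,D'$, and mark quantities for $D'$ with a prime. By (1), $e^{-\epsilon_0}\lambda\le\lambda'\le e^{\epsilon_0}\lambda$. Put $\gamma=12\theta$.

*The admitted sets are close at all times.* We have
$$B_t\setminus B'_t\subseteq(B_t\setminus A_t)\cup(A_t\setminus A'_t)\cup(A'_t\setminus B'_t).$$
By Lemma 4.2, the first set has $\lambda$-mass at most $2\theta\lambda(A_t)$. Each of the other two has $\lambda'$-mass at most $2\theta\lambda'(A'_t)$. Since $e^{2\epsilon_0}\le2$, each has $\lambda$-mass at most $4\theta\lambda(A'_t)$.

The same lemma gives $\lambda(A'_t)\le(1+2\theta)\lambda(A_t)$ and $S_t\ge(1-2\theta)\lambda(A_t)$. As $\theta\le1/20$, we obtain
$$\lambda(B_t\setminus B'_t)\le\frac{2\theta+8\theta(1+2\theta)}{1-2\theta}\,S_t\le\gamma S_t .\tag{8}$$
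The symmetric inequality yields $(1-\gamma)S'_t\le\lambda'(B_t\cap B'_t)\le e^{\epsilon_0}S_t$. Consequently,
$$(1-\gamma)(1+S'_t)\le e^{\epsilon_0}(1+S_t).\tag{9}$$

*The output distribution.* Let $P,P'$ be the laws of the monitor's output. Having reached step $t$, the monitor continues with probability $(1+S_{t-1})/(1+S_t)$. So it passes step $t$ with probability $1/(1+S_t)$. For an admitted candidate $a$ born at time $t$, it follows that
$$P(a)=\frac{\lambda(a)}{(1+S_{t-1})(1+S_t)},\qquad P(\bot)=\lim_{t\to\infty}\frac1{1+S_t}.\tag{10}$$
Birth times do not depend on the data. Thus, if $o$ is $\bot$ or a candidate admitted under both datasets, (9) and (10) give
$$(1-\gamma)^2P(o)\le e^{3\epsilon_0}P'(o).\tag{11}$$

*Candidates admitted only under $D$.* Let $b_t=\lambda(B_t\setminus B'_t)/\gamma$. Admission is decided at birth, so $\gamma(b_t-b_{t-1})$ is the mass of such candidates born at time $t$. By (8), $b_t\le S_t$. The probability of returning one of them is therefore
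$$\sum_t\frac{\gamma(b_t-b_{t-1})}{(1+S_{t-1})(1+S_t)}\le\gamma\sum_t\Big(\frac1{1+b_{t-1}}-\frac1{1+b_t}\Big)\le\gamma .$$
Together with (11) and $(1-\gamma)^2\ge1-2\gamma$, this gives $P(E)\le e^{3\epsilon_0}P'(E)+3\gamma$ for every set $E$ of outputs. ∎

### B.5 Proof of Corollary 5.2

All computations at time $t$ use only the first $t$ bits, so the mechanism is real-time.

Record for each round the monitor's output and, if it is not $\bot$, the draw $\tau_j$. The draw is post-processing, and each forecast is a function of the earlier records. The complete record is thus an adaptive composition of at most $m$ mechanisms, each $(\epsilon_1,\delta_1)$-differentially private with $\epsilon_1=3\epsilon_0$ and $\delta_1=36\theta$.

By advanced composition [Dwork and Roth 2014, Theorem 3.20], its privacy parameters are
$$\epsilon_1\sqrt{2m\ln(2/\delta)}+m\epsilon_1(e^{\epsilon_1}-1)\le\frac\epsilon2+\frac{\epsilon^2}{4\ln(2/\delta)}\le\epsilon$$
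and $m\delta_1+\delta/2=\delta$.

The record determines all forecasts and stopping times. The value $x_t$ is the forecast of the first round whose monitor has not stopped by step $t$, or zero if there is no such round. The released sequence is therefore a post-processing of the record. ∎

### B.6 Proof of Theorem 6.1

Fix $D\in\mathcal C^N$. Condition on the rounds before round $j$, so that $\hat z_j$ is fixed. Put $K=(N+1)^{\ell+1}R^\ell$ and $\chi=e^{-\epsilon_0\alpha N/4}$. The round can fail in three ways.

*A false alarm.* The monitor returns a candidate with $\sigma(p(D)-y)\le\alpha N/2$. By (1) and (10), each such admitted candidate has probability at most $\chi w(a)$. By Lemma 4.2(i) and (iii), $w(B_t)\le5K$ for every $t$. So this failure has probability at most $5K\chi$.

*A missed error.* Let $t$ be the first time with $|z_t-\hat z_j(t)|>\alpha N$, if there is one. The failure is that the monitor passes step $t$.

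Take $y=\hat z_j(t)$, and let $\sigma$ be the sign of $z_t-y$. The test $q_t$ is live in group $(y,\sigma)$. By (P1), its cell contains an active candidate, whose mass is at least $1/\chi$. Lemma 4.2(iii) gives $S_t\ge1/(2\chi)$. So this failure has probability $1/(1+S_t)\le2\chi$.

*A bad draw.* The monitor returns a candidate with test $p$, and $|z_{\tau_j}-p(D)|>\alpha N/8$. By Lemma 4.3 and Markov's inequality, this has probability at most $8\eta/\alpha=\beta/(2m)$.

By (2), the first two failures together have probability at most $6K\chi\le\beta/(2m)$. Hence, with probability at least $1-\beta$, no round fails. Assume this from now on.

Condition (2) implies $N\ge4/\alpha$. Every round whose monitor stops therefore satisfies
$$\sigma_j\big(z_{\tau_j}-Nh_j(\tau_j)\big)>\frac{\alpha N}2-\frac{\alpha N}8-\frac12\ge\frac{\alpha N}4 .$$
If all $m$ monitors stopped, averaging Proposition 2.3 over $d^1,\dots,d^N$ would give $m\alpha/4<\sqrt{m\ell^*\ln(m+1)}$. This contradicts the choice of $m$.

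So at every time $t$, the release is $\hat z_j(t)$ for some $j\le m$ whose monitor has passed step $t$. That round missed no error, and hence $|x_t-z_t|\le\alpha N$.

Finally, let $L=\log(2\ell\ell^*/(\alpha\beta\epsilon\delta))$. Then $m=O(\ell^*L/\alpha^2)$, $1/\epsilon_0=O(\sqrt{\ell^*}L/(\alpha\epsilon))$ and $\ln R=O(L)$. The right side of (2) is thus
$$O\Big(\frac{\ell\sqrt{\ell^*}}{\alpha^2\epsilon}\,L\big(L+\ln(N+1)\big)\Big),$$
which is at most $N$ under (3) when $C$ is large enough. ∎

### B.7 Proof of Theorem 6.2

If (i) holds, then $\ell$ and $\ell^*$ are finite. With $\delta=1/(50N^2)$, condition (3) holds for all large $N$. Corollary 5.2 and Theorem 6.1 then give (ii), and (ii) immediately implies (iii).

Suppose that (iii) holds for some $N$ and that $\mathrm{Ldim}(\mathcal C)=\infty$. We use two known results.

- For every $n$, a class of infinite Littlestone dimension has members $c^1,\dots,c^n$ and times $t_1,\dots,t_n$ such that $c^i_{t_j}=1$ exactly when $i\le j$. This is due to Shelah; see [Alon et al. 2019, Theorem 3].
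- Fix $\epsilon<1/4$. Suppose that an $(\epsilon,\frac1{50N^2})$-differentially private algorithm, given any $v_1,\dots,v_N\in\{1,\dots,n\}$, returns a point of $[\min_iv_i,\max_iv_i]$ with probability at least $3/4$. Then $N=\Omega(\log^*n)$ [Bun et al. 2015].

Given $v_1,\dots,v_N$, run the mechanism of (iii) on $(c^{v_1},\dots,c^{v_N})$ and return the least $j$ with $x_{t_j}\ge N/2$. The count at $t_j$ is 0 for $j<\min_iv_i$, and it is $N$ for $j=\max_iv_i$. With probability at least $3/4$, the returned index therefore lies in the required interval.

Hence $N=\Omega(\log^*n)$ for every $n$, which is impossible. So (iii) implies (i). ∎
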